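# The Unlimited Virtue of Complexity under Uniform Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartea, Jin, and Shi show that, when the noise variance of each feature grows linearly with the number of features, the performance of ridge regression can peak at an interior level of complexity. We ask whether this limit depends on the distribution of the noise. For independent features, we derive the highest R-squared and Sharpe ratio that any strategy can attain. If the noise is uniform, as in dithered rounding, both increase strictly with complexity, for every feature distribution and all parameter values. No other noise has this property. We prove this among all noise distributions with a finite fourth moment when features are monotone functions of mismeasured predictors, and among unimodal ones when the features themselves are mismeasured. Under uniform noise, soft-thresholding before the ridge regression guarantees an R-squared that rises with complexity. Under a continuous noise density of bounded variation and a large noise scale, no strategy escapes the limit.

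**Keywords:** Portfolio choice, machine learning, measurement error, quantization

**JEL classification:** C11, C58, G11, G17

## 1 Introduction

An investor with fixed resources who follows more predictors must measure each of them less accurately. Should she stop adding predictors at some point? And does the answer depend only on the size of her measurement errors, or also on their shape?

Two results frame these questions. Kelly et al. (2024) show that, with perfectly measured features, optimally tuned ridge regression improves as the investor observes a larger fraction $q$ of the true features. Cartea et al. (2025), henceforth CJS, add noise of variance $aq$ to each observed feature. Their Proposition 3 shows that, if $a>1$ and the world is sufficiently complex, performance first rises and then falls in $q$. Their formulas are the same for all noise distributions, because ridge regression responds only to second moments. However, an investor may transform her data before she runs a regression.

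Three examples show why this matters. Let $\rho$ be the share of the variance of a feature that can be recovered from its noisy measurement. We show below that, when features far outnumber observations, the best attainable R-squared is approximately proportional to $q\rho^2$.

First, let features and noise be Gaussian. Then $\rho=1/(1+aq)$, and $q\rho^2$ peaks at $q=1/a$. This is the limit found by CJS.

Second, let each feature equal $\pm1$, and let the noise be uniform with the same variance $aq$. When the noise is large, most measurements are useless, but one near the edge of its range reveals the feature. This happens with probability $1/\sqrt{3aq}$, so $q\rho^2=1/(3a)$, and the decline disappears.

Third, let features and noise both be uniform. No measurement now reveals the feature exactly. Yet $q\rho^2=1/(4a)$ for all $q\ge 1/a$, and again there is no decline.

These examples lead to our question: *For which noise distributions do more features always help, even though the noise variance grows in proportion to their number?*

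We make three contributions. First, we find the best R-squared and Sharpe ratio over all strategies, linear or not (Theorem 1). They depend on the distributions only through $\rho$, and ridge regression on denoised features attains them.

Second, we answer the question. Under uniform noise, both measures increase strictly in $q$ for every feature distribution (Theorem 2). This property characterizes the uniform distribution (Theorem 3). Uniform noise satisfies the assumptions of CJS, so in that case their optimal level of complexity is due entirely to the estimator.

Third, we give an explicit rule that removes the decline without knowledge of the feature distribution (Proposition 2). We also show that no rule can do so if the noise density is continuous with bounded variation, or if the variance of uniform noise grows like a higher power of $q$ (Proposition 3). In these cases the limited virtue of complexity extends from ridge regression to all strategies.

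Our work belongs to the literature on statistical limits to investment performance (Da et al., 2024; Chen et al., 2025) and builds on the asymptotics of ridge regression (Dobriban and Wager, 2018). The closest antecedent of Theorem 1, besides CJS, is Krzakala et al. (2013), who use the replica method to obtain the Bayes risk when features and noise are Gaussian. Dang et al. (2026) derive minimax rates for Gaussian features under vanishing Gaussian noise. Zhang et al. (2026) classify quantization errors by their second moments and find that additive quantization reduces the effective size of a model trained by stochastic gradient descent. These papers do not study how the shape of the noise affects the value of additional features.

Several ingredients are known. Replacing a mismeasured regressor by its conditional mean is regression calibration (Carroll et al., 2006). Entrywise transformations exploit non-Gaussian noise in principal component analysis (Lesieur et al., 2015; Perry et al., 2018). Densities with jumps are unusually informative about small shifts (Ibragimov and Has'minskii, 1981), and Rapp et al. (2019) study nonlinear estimation from dithered measurements. Our proofs use the transportation inequality of Talagrand (1996) and the quadrangle inequality from scalar quantization (Wu, 1991). To our knowledge, Theorems 2 and 3 are new, including as statements about estimating a single random variable.

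Section 2 presents the model, and Section 3 defines the estimator. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. Proofs are in the appendix.

## 2 Model

### 2.1 Asset dynamics

The excess return of a single asset is
$$R_{t+1}=F_t^\intercal\beta+\epsilon_{t+1},\qquad F_{i,t}=h(G_{i,t}),\quad i=1,\dots,P,$$
where $G_{i,t}$ is a predictor and $F_{i,t}$ is the feature built from it. The investor observes returns and the noisy predictors
$$\tilde G_{i,t}=G_{i,t}+\sigma Y_{i,t},\qquad i=1,\dots,P_1 .$$
She has $T$ training observations. Limits are taken as $T\to\infty$ with $P/T\to c>0$ and $P_1/P\to q\in(0,1]$. Unless stated otherwise, $\sigma^2=aq$ with $a>0$.

**Assumption 1.** *The variables $G_{i,t}$, $Y_{i,t}$, $\beta_i$, and $\epsilon_t$ are mutually independent, and:*

*(a) The $G_{i,t}$ are copies of a variable $G$. The function $h$ is nondecreasing, and $F=h(G)$ has mean zero, variance one, and a finite fourth moment.*

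*(b) The $Y_{i,t}$ are copies of a variable $Y$ with mean zero, variance one, and a finite fourth moment.*

*(c) $\beta_i\sim N(0,b/P)$ with $b>0$, and $\epsilon_t\sim N(0,1)$.*

We write $v=1+b$ for the variance of returns. We call the case $h(x)=x$ *direct observation*. It is the setting of Proposition 3 in CJS. A general $h$ allows noise to enter before a nonlinearity, such as a rank transformation or a monotone activation function.

The *reliability* of a measurement is
$$\rho(\sigma)=\operatorname{Var}\big(\mathbb E[F\mid G+\sigma Y]\big).$$
It is positive, because $F$ has positive covariance with $\arctan(G+\sigma Y)$. Under direct observation, the best linear estimate of $F$ gives $\rho(\sigma)\ge1/(1+\sigma^2)$.

Uniform noise arises from limited numerical precision. Suppose each predictor is rounded to the nearest point of a grid with step $w$, whose offset is known and drawn uniformly and independently for each entry. The error is then uniform on $[-w/2,w/2]$ and independent of the predictor (Schuchman, 1964), so $\sigma^2=w^2/12$. This procedure is called subtractive dithering.

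### 2.2 Timing strategies and performance evaluation

Let $\mathcal D=(\tilde G_t,R_{t+1})_{t=0}^{T-1}$ be the training sample. A *strategy* $\pi$ is any measurable function of $\mathcal I=(\mathcal D,\tilde G_T)$. We evaluate it as a forecast and as a portfolio weight by
$$\mathrm R^2(\pi)=1-\frac{\mathbb E[(R_{T+1}-\pi)^2]}{v},\qquad \mathrm{SR}(\pi)=\frac{\mathbb E[\pi R_{T+1}]}{\sqrt{\mathbb E[\pi^2R_{T+1}^2]}} .$$
The Sharpe ratio uses the uncentered second moment, as in CJS. Expectations include $\beta$, so a strategy cannot be tailored to its realization.

## 3 Ridge regression on transformed features

Let $S$ be a function such that $S(\tilde G)$ has a finite fourth moment and $\rho_S=\operatorname{Corr}^2(F,S(\tilde G))>0$. For $i\le P_1$, define
$$M_{i,t}=\frac{\operatorname{Cov}(F,S(\tilde G))}{\operatorname{Var}(S(\tilde G))}\Big(S(\tilde G_{i,t})-\mathbb E[S(\tilde G)]\Big),$$
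so that $\mathbb E[M_{i,t}^2]=\mathbb E[M_{i,t}F_{i,t}]=\rho_S$. The ridge forecast is
$$\hat\pi=M_T^\intercal\hat\beta,\qquad \hat\beta=\Big(zI+\frac1T\sum_{t<T}M_tM_t^\intercal\Big)^{-1}\frac1T\sum_{t<T}M_tR_{t+1}, \tag{1}$$
with $z=\tau P/(bT)$ and $\tau=v-bq\rho_S$.

Under direct observation, $S(y)=y$ gives the optimally tuned estimator of CJS. The *denoiser* $S(y)=\mathbb E[F\mid\tilde G=y]$ gives $M_{i,t}=\mathbb E[F_{i,t}\mid\tilde G_{i,t}]$ and $\rho_S=\rho$.

The forecast error of (1) is linear in $(\beta,\epsilon)$. Its R-squared is therefore unchanged if the Gaussian distributions in Assumption 1(c) are replaced by others with the same means and variances.

## 4 Theoretical properties

### 4.1 Random matrix theory

We use the following form of the Marchenko–Pastur theorem (Bai and Silverstein, 2010, Chapter 3).

**Lemma 1.** *Let $\mathbf M$ be a $T\times P_1$ matrix of i.i.d. entries from a fixed distribution with mean zero and variance $\rho$, and let $P_1/T\to y>0$. For $z>0$, the quantity $\rho\,T^{-1}\operatorname{tr}(zI+\mathbf M^\intercal\mathbf M/T)^{-1}$ converges in probability to the positive solution $\xi$ of*
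$$\frac y\xi=\frac z\rho+\frac1{1+\xi}.$$

### 4.2 Asymptotic results

For $q,\rho\in(0,1]$, let $\mathcal E=\mathcal E(q,\rho)$ be the unique solution in $(0,bq\rho)$ of
$$\mathcal E\,\big(b\rho+c\,(v-\mathcal E)\big)=b^2q\rho^2 . \tag{2}$$
Explicitly,
$$\mathcal E(q,\rho)=\frac{cv+b\rho-\sqrt{(cv+b\rho)^2-4cb^2q\rho^2}}{2c}.$$

**Theorem 1.** *Let Assumption 1 hold, fix $\sigma\ge0$, and write $\mathcal E=\mathcal E(q,\rho(\sigma))$.*

*(i) The suprema of $\mathrm R^2(\pi)$ and $\mathrm{SR}(\pi)$ over all strategies converge to*
$$\mathrm R_*^2=\frac{\mathcal E}{v},\qquad \mathrm{SR}_*=\left(\mathbb E\left[\frac{\mathcal EZ^2}{\mathcal EZ^2+v-\mathcal E}\right]\right)^{1/2},\qquad Z\sim N(0,1).$$
*With the denoiser, the forecast $\hat\pi$ attains the first limit, and the weight $\hat\pi/(\hat\pi^2+v-\mathcal E)$ attains the second.*

*(ii) For every transformation $S$ in Section 3, $\mathrm R^2(\hat\pi)\to\mathcal E(q,\rho_S)/v$.*

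Part (ii) with $\rho_S=1/(1+aq)$ recovers the R-squared of CJS at their optimal shrinkage. Both limits in part (i) increase strictly in $\mathcal E$, so they rank levels of complexity in the same way.

Fix $h$ and the distributions of $G$ and $Y$. We say that *the virtue of complexity is unlimited* if $\mathrm R_*^2$ and $\mathrm{SR}_*$ increase strictly in $q\in(0,1]$ for all $a,b,c>0$.

**Proposition 1.** *Under Assumption 1, the virtue of complexity is unlimited if and only if $\sigma\rho(\sigma)$ is nondecreasing on $(0,\infty)$. Otherwise, for some $a$ and all large $c$, a model with $q<1$ strictly outperforms the model with $q=1$.*

### 4.3 Uniform noise

**Theorem 2.** *Let Assumption 1 hold, and let $Y$ be uniform. Then $\sigma\rho(\sigma)$ is concave and nondecreasing. Hence the virtue of complexity is unlimited for every $G$ and $h$. More generally, $\mathrm R_*^2$ and $\mathrm{SR}_*$ increase strictly in $q$ under any noise schedule $\sigma(q)>0$ for which $\sigma(q)^2/q$ is nonincreasing.*

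The predictor may be discrete, skewed, or multimodal. The last statement covers the schedule $\sigma^2=a\log(1+q)$, under which CJS also report an optimal level of complexity.

To see the idea, note that a measurement locates the predictor in a window of length $w$. The quantity $w\rho$ adds up the variance explained by all windows of this length. We show that the marginal effect of widening the windows decreases as they grow. A nonnegative function on a half-line with decreasing increments can never fall.

The result survives an additional independent Gaussian error $N$ of fixed variance. In that case, take $G=F+N$ and $h(G)=\mathbb E[F\mid G]$, which is nondecreasing. The proof of Theorem 1 needs only that the pairs $(F_{i,t},\tilde G_{i,t})$ are i.i.d., and the proof of Theorem 2 does not use the variance of $h(G)$.

Monotonicity of $h$ cannot be dropped. If $G$ is uniform on $\{0,1,2,3\}$ and $F=(-1)^G$, then $w\rho$ equals $1$ at $w=1$ and $1/2$ at $w=2$.

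The next theorem is the converse. A distribution is *unimodal* if it consists of a density that is nondecreasing to the left of some point and nonincreasing to its right, and possibly an atom at that point.

**Theorem 3.** *Let $Y$ satisfy Assumption 1(b). Each of the following conditions implies that $Y$ is uniform.*

*(A) The virtue of complexity is unlimited for all $G$ and $h$ that satisfy Assumption 1(a).*

*(B) $Y$ is unimodal, and under direct observation the virtue of complexity is unlimited for every feature distribution that satisfies Assumption 1(a).*

Condition (A) does not require the noise to be bounded or symmetric, or to have a density.

### 4.4 A rule for unknown feature distributions

The denoiser depends on the distribution of the features. Under direct observation with uniform noise, the investor can instead use the soft threshold
$$S_\sigma(y)=\operatorname{sgn}(y)\,\big(|y|-\sqrt3\,(\sigma-1)_+\big)_+ .$$
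This rule leaves the data unchanged when $\sigma\le1$. When $\sigma>1$, it sets the central measurements to zero. Define
$$\underline\rho(\sigma)=\begin{cases}1/(1+\sigma^2),&\sigma\le1,\\ 1/(2\sigma),&\sigma\ge1.\end{cases}$$

**Proposition 2.** *Let Assumption 1 hold with direct observation and uniform noise, and use $S_\sigma$ in (1).*

*(i) For every feature distribution, the limiting R-squared is at least $\mathcal E(q,\underline\rho(\sqrt{aq}))/v$. This guarantee increases strictly in $q$.*

*(ii) If $aq\ge1$, no strategy guarantees more, because the bound equals $\mathrm R_*^2$ for uniform features.*

*(iii) If the feature distribution is symmetric, the limiting R-squared of the rule itself increases strictly in $q$.*

The feature distribution enters this forecast only through three scalars: the centering and scale of the regressors, and the ridge parameter.

### 4.5 When complexity is limited for all strategies

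**Proposition 3.** *Let Assumption 1 hold with direct observation, and let $Y$ have a density of bounded variation. Let $\sigma^2=aq^\gamma$ with $\gamma\ge1$, fix $b$ and $c$, and define*
$$\Lambda(a)=\mathrm R_*^2(1)\Big/\sup_{0<q\le1}\mathrm R_*^2(q).$$

*(i) If the density is continuous on $\mathbb R$, or if $\gamma>1$, then $\Lambda(a)\to0$ as $a\to\infty$.*

*(ii) If the density has a jump and $\gamma=1$, then $\liminf_{a\to\infty}\Lambda(a)>0$.*

Thus, under large Gaussian, Laplace, or triangular noise, an investor who uses all features loses almost all attainable predictability, whatever her method and whatever the feature distribution. The linear schedule of CJS is also the critical one for uniform noise: monotonicity holds for all parameters when $\gamma\le1$ and fails when $\gamma>1$.

## 5 Numerical illustration

Table 1 evaluates (2) for the examples in the introduction. The first row applies to every distribution, and it is the best attainable value when features and noise are Gaussian. The other rows assume uniform noise with the same variance.

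**Table 1:** Limiting out-of-sample R-squared, in percent, for $a=25$ and $b=c=1$.

| $q$ | 0.01 | 0.04 | 0.16 | 0.36 | 1 |
|---|---|---|---|---|---|
| Optimally tuned ridge (CJS) | 0.114 | 0.200 | 0.146 | 0.086 | 0.036 |
| Guarantee of the soft threshold | 0.114 | 0.200 | 0.223 | 0.231 | 0.239 |
| Best strategy, uniform features | 0.117 | 0.200 | 0.223 | 0.231 | 0.239 |
| Best strategy, binary features | 0.167 | 0.259 | 0.292 | 0.305 | 0.316 |

At $q=1$ and for large $a$, the R-squared of ridge regression has order $a^{-2}$, whereas the guarantee has order $a^{-1}$. One can also compare the guarantee at $q=1$ with ridge regression at its own best $q$. As $a\to\infty$, the ratio converges to
$$\frac14\Big(1+\sqrt{1+b/(cv)}\Big)^2. \tag{3}$$
This gain is large when $c$ is small. When $c$ is large it is modest, and the main benefit is that the investor need not locate an optimal level of complexity.

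## 6 Conclusion

The variance of measurement error does not determine whether an investor should limit the complexity of her model. When this variance grows linearly with the number of features, uniform noise always rewards additional features, and it is the only noise that does so for all monotone features. Large noise with a continuous density of bounded variation imposes a limit that no strategy removes.

Like the result of CJS that we revisit, our results concern independent features. They also assume that the investor knows the noise distribution, which is natural when she rounds the data herself. We do not know whether unimodality can be dropped from Theorem 3(B).

## A Proofs

### A.1 Proof of Theorem 1

Write $W_2$ for the quadratic Wasserstein distance and $\mathrm{KL}$ for relative entropy. The inequality of Talagrand (1996), after a linear change of variables, states that every probability measure $\nu$ satisfies
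$$W_2^2\big(\nu,N(m,C)\big)\le2\,\|C\|\;\mathrm{KL}\big(\nu\,\|\,N(m,C)\big), \tag{4}$$
where $\|C\|$ is the spectral norm. Steps 1–4 use the denoiser and prove part (i). Step 5 proves part (ii). Let $\beta_{(1)}$ be the first $P_1$ coordinates of $\beta$.

**Step 1: The residual is nearly Gaussian.** Set $D_{i,t}=F_{i,t}-M_{i,t}$ for $i\le P_1$, and $D_{i,t}=F_{i,t}$ otherwise. Then
$$R_{t+1}=M_t^\intercal\beta_{(1)}+D_t^\intercal\beta+\epsilon_{t+1}.$$
Given $(\beta,\tilde G_t)$, the terms $\beta_iD_{i,t}$ are independent and centered, with total variance
$$J_t=\sum_i\beta_i^2\,\mathbb E[D_{i,t}^2\mid\tilde G_t].$$
The variable $J_t$ has mean $b(1-\rho P_1/P)$ and variance $O(1/P)$, so $J_t\to\tau-1$ in $L_2$. The Lyapunov sum $\sum_i\beta_i^4\,\mathbb E[D_{i,t}^4\mid\tilde G_t]$ has mean $O(1/P)$.

Weak convergence together with convergence of second moments implies convergence in $W_2$. Lyapunov's central limit theorem, applied along almost surely convergent subsequences, therefore gives
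$$\delta_P:=W_2^2\big(\operatorname{Law}(D_0^\intercal\beta\mid\beta,\tilde G_0),\,N(0,\tau-1)\big)\to0$$
in probability. The bound $\delta_P\le2J_0+2(\tau-1)$ gives uniform integrability, so $\mathbb E[\delta_P]\to0$.

**Step 2: The posterior is nearly Gaussian.** Let $\mathbb P$ be the law of $(\beta,\mathcal D)$. Let $\mathbb Q$ be the law obtained when the residuals $D_t^\intercal\beta+\epsilon_{t+1}$ are replaced by independent $N(0,\tau)$ variables.

For any pair $(A,B)$ independent of $\epsilon\sim N(0,1)$, joint convexity of relative entropy gives
$$\mathrm{KL}\big(\operatorname{Law}(A+\epsilon)\,\|\,\operatorname{Law}(B+\epsilon)\big)\le\tfrac12\,\mathbb E[(A-B)^2].$$
The residuals are independent across dates given $\beta$ and the noisy predictors. Taking an optimal coupling at each date yields $\mathrm{KL}(\mathbb P\|\mathbb Q)\le T\,\mathbb E[\delta_P]/2$.

Under $\mathbb Q$, the posterior of $\beta$ is Gaussian with covariance at most $(b/P)I$. Its first $P_1$ coordinates have mean $\hat\beta$ and covariance
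$$C_1=\tau\Big(Tz\,I+\sum_{t<T}M_tM_t^\intercal\Big)^{-1}.$$
Let $\omega$ be the $W_2$ distance between the posteriors under $\mathbb P$ and $\mathbb Q$. By (4) and the chain rule for relative entropy,
$$\mathbb E[\omega^2]\le\frac{2b}{P}\,\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{bT}{P}\,\mathbb E[\delta_P]\to0 .$$
Let $\bar\beta$ and $\Sigma$ be the true posterior mean and covariance of $\beta_{(1)}$. An optimal coupling and the triangle inequality in $L_2$ give
$$\|\bar\beta-\hat\beta\|\le\omega,\qquad \big|\sqrt{\operatorname{tr}\Sigma}-\sqrt{\operatorname{tr}C_1}\big|\le\omega,\qquad \|\Sigma\|^{1/2}\le\sqrt{b/P}+\omega. \tag{5}$$

**Step 3: The R-squared.** By Lemma 1 and (5), $\rho\operatorname{tr}\Sigma\to\tau\xi$ in probability, where
$$\frac{cq}{\xi}=\frac{c\tau}{b\rho}+\frac1{1+\xi}.$$
Put $e=bq\rho-\tau\xi$, so that $v-e=\tau(1+\xi)$. Dividing the last equation by $c\tau$ gives
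$$\frac q{bq\rho-e}=\frac1{b\rho}+\frac1{c(v-e)},$$
which rearranges to (2). The quadratic (2) has one root in $(0,bq\rho)$ and one above $bq\rho$. Hence $e=\mathcal E$.

Now $\|\bar\beta\|^2+\operatorname{tr}\Sigma=\mathbb E[\|\beta_{(1)}\|^2\mid\mathcal D]\to bq$ in $L_1$. Thus $\rho\|\bar\beta\|^2\to\mathcal E$ in probability. The convergence also holds in $L_1$, because $\mathbb E\|\bar\beta\|^4\le\mathbb E\|\beta\|^4$ is bounded.

The best forecast is $\mu=\mathbb E[R_{T+1}\mid\mathcal I]=M_T^\intercal\bar\beta$. Its R-squared is $\mathbb E[\mu^2]/v=\rho\,\mathbb E\|\bar\beta\|^2/v\to\mathcal E/v$. By (5), $\mathbb E[(\mu-\hat\pi)^2]\le\mathbb E[\omega^2]\to0$, so $\hat\pi$ attains this limit.

**Step 4: The Sharpe ratio.** Let $s^2=\operatorname{Var}(R_{T+1}\mid\mathcal I)$. As in Hansen and Richard (1987), the Cauchy–Schwarz inequality gives
$$\sup_\pi\mathrm{SR}(\pi)^2=\mathbb E\left[\frac{\mu^2}{\mu^2+s^2}\right],$$
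with equality at $\pi=\mu/(\mu^2+s^2)$. Here
$$s^2=1+\mathbb E[J_T\mid\mathcal I]+M_T^\intercal\Sigma M_T .$$
Given $\mathcal D$, the last term has mean $\rho\operatorname{tr}\Sigma$. Its variance is at most a constant times $\operatorname{tr}\Sigma^2\le\|\Sigma\|\operatorname{tr}\Sigma$, which tends to zero in probability. Hence $s^2\to\tau+\tau\xi=v-\mathcal E$ in probability.

By Jensen's inequality, $\mathbb E\sum_i\bar\beta_i^4\le3b^2/P$. Lyapunov's theorem, applied given $\mathcal D$, shows that $\mu$ converges in distribution to $N(0,\mathcal E)$. The formula for $\mathrm{SR}_*$ follows because the integrand is bounded and continuous.

Finally, the weights $\mu/(\mu^2+s^2)$ and $\hat\pi/(\hat\pi^2+v-\mathcal E)$ are bounded by $1/2$, and their difference tends to zero in probability. As $\mathbb E[R_{T+1}^4]$ is bounded, their Sharpe ratios have the same limit.

**Step 5: General transformations.** Write $r=\rho_S$. Then
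$$v\,\mathrm R^2(\hat\pi)=r\big(2\,\mathbb E[\hat\beta^\intercal\beta_{(1)}]-\mathbb E\|\hat\beta\|^2\big).$$
Let $m_i,f_i\in\mathbb R^T$ have entries $M_{i,t}/\sqrt T$ and $F_{i,t}/\sqrt T$. For any $z>0$, let $A=(zI+\sum_{i\le P_1}m_im_i^\intercal)^{-1}$. We have $\hat\beta_i=m_i^\intercal A\,(\sum_j\beta_jf_j+\epsilon/\sqrt T)$ and $A(\sum_im_im_i^\intercal)A=\partial_z(zA)$. Averaging over $(\beta,\epsilon)$ gives
$$\mathbb E[\hat\beta^\intercal\beta_{(1)}]=\frac bP\sum_{i\le P_1}\mathbb E[m_i^\intercal Af_i],\qquad \mathbb E\|\hat\beta\|^2=\partial_z\big(zN(z)\big),$$
where
$$N(z)=\mathbb E\Big[\frac1T\operatorname{tr}A+\frac bP\sum_{i\le P}f_i^\intercal Af_i\Big].$$

By Lemma 1, $T^{-1}\operatorname{tr}A\to k(z)$, a smooth function that depends only on $r$ and $cq$. Let $A_i$ be $A$ with the $i$th summand removed. It is independent of $(m_i,f_i)$, and its normalized trace has the same limit. The forms $m_i^\intercal A_im_i$, $m_i^\intercal A_if_i$, and $f_i^\intercal A_if_i$ have conditional variance $O(1/T)$, so they converge in probability to $rk$, $rk$, and $k$. The Sherman–Morrison formula gives, for $i\le P_1$,
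$$m_i^\intercal Af_i\to\frac{rk}{1+rk},\qquad f_i^\intercal Af_i\to k-\frac{r^2k^2}{1+rk}.$$
For $i>P_1$, we have $f_i^\intercal Af_i\to k$.

These forms are bounded in $L_2$ and identically distributed within each of the two groups, so their averaged means converge. The convergence is locally uniform in $z$, because the means are uniformly Lipschitz on compact subsets of $(0,\infty)$. Since $N$ is convex with a smooth limit, $N'$ also converges locally uniformly.

The limit of $\mathrm R^2(\hat\pi)$ therefore exists and depends on the distributions only through $r$. Evaluate it under direct observation with Gaussian features, Gaussian noise, and $\sigma^2=1/r-1$. In that case the denoiser has reliability $r$, and Step 3 gives $\mathcal E(q,r)/v$. □

### A.2 Proof of Proposition 1

By (2), $\mathcal E(q,\rho)$ is the first $x\in(0,v)$ at which
$$\frac{x}{bq\rho}+\frac{cx(v-x)}{b^2q\rho^2}$$
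reaches one. It follows that $\mathcal E$ increases in $\rho$. It also follows that
$$q_1<q_2\ \text{ and }\ q_1\rho_1^2\le q_2\rho_2^2\quad\Longrightarrow\quad\mathcal E(q_1,\rho_1)<\mathcal E(q_2,\rho_2), \tag{6}$$
because the hypotheses imply $q_1\rho_1<q_2\rho_2$. When $\sigma^2=aq$, we have $q\rho^2=(\sigma\rho(\sigma))^2/a$, so (6) proves sufficiency.

Next, (2) and $1\le v-\mathcal E\le v$ give
$$\frac{b^2q\rho^2}{b+cv}\le\mathcal E\le\frac{b^2q\rho^2}{c},\qquad \lim_{c\to\infty}c\,\mathcal E=\frac{b^2q\rho^2}{v}. \tag{7}$$
Suppose $\sigma_1<\sigma_2$ and $\sigma_1\rho(\sigma_1)>\sigma_2\rho(\sigma_2)$, and take $a=\sigma_2^2$. By (7), the model with $q=\sigma_1^2/\sigma_2^2$ strictly outperforms the model with $q=1$ for all large $c$. □

### A.3 Proof of Theorem 2

For an interval $A$, let $p_A=\mathbb P(G\in A)$, $x_A=\mathbb E[F\mid G\in A]$, and $\Gamma(A)=p_Ax_A^2$, with $\Gamma(A)=0$ if $p_A=0$. Put $w=\sqrt{12}\,\sigma$.

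For almost every $y$, the density of $\tilde G$ at $y+w/2$ is $p_{(y,y+w]}/w$, and the conditional mean of $F$ there is $x_{(y,y+w]}$. Therefore
$$I(w):=w\,\rho(\sigma)=\int_{\mathbb R}\Gamma\big((y,y+w]\big)\,dy,\qquad 0\le I(w)\le w .$$

For adjacent intervals $A$ and $B$, direct calculation gives
$$\Gamma(A)+\Gamma(B)-\Gamma(A\cup B)=\frac{p_Ap_B}{p_A+p_B}\,(x_B-x_A)^2, \tag{8}$$
where the right side is zero if either probability vanishes.

Let $A,B,C$ be consecutive intervals from left to right. If $p_A,p_B>0$, monotonicity of $h$ gives $x_A\le x_B\le x_{B\cup C}$. Neither factor on the right of (8) then decreases when $B$ is replaced by $B\cup C$. This proves the quadrangle inequality
$$\Gamma(A\cup B\cup C)-\Gamma(B\cup C)\le\Gamma(A\cup B)-\Gamma(B).$$
If $p_Ap_B=0$, the inequality follows from the nonnegativity of (8).

Take $A=(y-s,y]$, $B=(y,y+w]$, and $C=(y+w,y+w+u]$, and integrate over $y$. For all $w,s,u>0$,
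$$I(w+u+s)-I(w+u)\le I(w+s)-I(w). \tag{9}$$
If $I(w+s)<I(w)$, then (9) with $u=s,2s,\dots$ gives $I(w+ns)\to-\infty$, which is impossible. Hence $I$ is nondecreasing. By (9) with $u=s$, it is midpoint concave, and a monotone midpoint concave function is concave. Proposition 1 shows that the virtue of complexity is unlimited.

Since $I$ is concave and $I(0+)=0$, the function $\rho$ is nonincreasing. For a general schedule and $q_1<q_2$, put $\bar\sigma=\sigma(q_1)\sqrt{q_2/q_1}$, so that $\sigma(q_2)\le\bar\sigma$. Then
$$\rho(\sigma(q_2))\ge\rho(\bar\sigma)\ge\rho(\sigma(q_1))\sqrt{q_1/q_2},$$
and (6) applies. □

### A.4 Proof of Theorem 3

We treat both conditions together, using features that are rarely nonzero. Let $G$ equal $U$ with probability $p\le1/16$, and $G_0$ otherwise. Here $U$ is uniform on an interval of positive numbers. Under (A), $G_0$ is uniform on $[-2L,0]$, with $L$ chosen below. Under (B), $G_0=0$. Put
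$$H=\max(G,0),\qquad V(\sigma)=\operatorname{Var}\big(\mathbb E[H\mid G+\sigma Y]\big).$$
Under (B) we have $H=G$, so observation is direct.

Standardizing the feature changes $V$, and under (B) also $\sigma$, by constant factors. By Proposition 1, the hypothesis therefore implies
$$\sigma V(\sigma)\ \text{ is nondecreasing.} \tag{10}$$
The hypothesis also holds for $-Y$, as one sees by replacing $G$ with $-G$ and $h(x)$ with $-h(-x)$.

Let $g_1$ be the density of $U+\sigma Y$, and let $g_0$ be the density of the absolutely continuous part of $G_0+\sigma Y$. Let $u(y)=\mathbb E[U\mid U+\sigma Y=y]$. At an atom of $G_0+\sigma Y$, the conditional mean of $H$ is zero. Bayes' rule gives
$$\frac{V(\sigma)}{p}+p\,(\mathbb E[U])^2=\int_{g_1>0}u^2\,\frac{p\,g_1}{p\,g_1+(1-p)\,g_0}\;g_1\,dy. \tag{11}$$

**Step 1: The noise is bounded.** Write $K=\mathbb E[Y^4]\ge1$ and $\varphi(x)=\mathbb P(Y>x)$. Let $m$ be a mode of $Y$ under (B), and let $m=0$ under (A). Fix $d\in(0,1]$ and $x>|m|$ with $s=\varphi(x)>0$.

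Take $U$ uniform on $[d/2,d]$ and $L=(2K/s)^{1/4}$. Markov's inequality gives $\mathbb P(|Y|>L)\le s/2$. Hence $L>x$ and $\mathbb P(x<Y\le L)\ge s/2$.

We first bound $V(1)$ from above. At $\sigma=1$ we have $g_1\le2/d$, and we claim that
$$g_1\le\frac{8L}{sd}\,g_0\quad\text{almost everywhere on }[-L,x].$$
Under (A), $g_0(y)=\mathbb P(y\le Y\le y+2L)/(2L)\ge s/(4L)$ on this interval. Under (B), $g_0$ is nonincreasing to the right of $m$, so $g_0\ge s/(2(L-x))\ge s/(4L)$ on $(m,x]$. To the left of $m$, we have $g_1(y)=\mathbb E[g_0(y-U)]\le g_0(y)$, and $8L/(sd)\ge1$. This proves the claim.

The mass of $g_1$ outside $[-L,x]$ is at most $s/2+\varphi(x-d)\le2\varphi(x-d)$. Since $u\le d$, equation (11) gives
$$V(1)\le p\,d^2\Big(\frac{16\,pL}{sd}+2\varphi(x-d)\Big). \tag{12}$$

Next, we bound $V$ from below at $\sigma_0=(d/4)(p/K)^{1/4}<1$. By Markov's inequality, $\mathbb P(\sigma_0|Y|\ge d/4)\le p$. The event $B=\{G+\sigma_0Y>d/4\}$ thus satisfies $\mathbb P(B)\le2p$ and $\mathbb E[H\mathbf 1_B]\ge pd/4$. Hence $\operatorname{Cov}(H,\mathbf 1_B)\ge pd/4-2p^2d\ge pd/8$, and
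$$V(\sigma_0)\ge\frac{\operatorname{Cov}(H,\mathbf 1_B)^2}{\mathbb P(B)}\ge\frac{p\,d^2}{128}. \tag{13}$$

Combining (10), (12), and (13), with $\kappa=1/(512K^{1/4})$, gives
$$\kappa\,d\,p^{1/4}\le\frac{16\,pL}{sd}+2\varphi(x-d).$$
Choose $p$ by $p^{3/4}=\kappa sd^2/(32L)$, which ensures $p\le1/16$. The first term on the right is then half of the left side. Substituting for $L$ shows that $\varphi(x-d)$ is at least $d^{5/3}s^{5/12}$ times a positive constant that depends only on $K$. Thus, for some $C=C(K)$,
$$\varphi(x)\le C\,d^{-4}\,\varphi(x-d)^{12/5}\le C\,d^{-4}\,\varphi(x-d)^2 .$$
This holds for all $x>|m|$ and $d\in(0,1]$, trivially so if $\varphi(x)=0$.

We finish with a De Giorgi iteration. Choose $x_0>|m|$ with $\varphi(x_0)\le1/(16C)$, and let $x_{n+1}=x_n+2^{-n}$. Then $\varphi(x_{n+1})\le C\,16^n\varphi(x_n)^2$, and induction gives $\varphi(x_n)\le16^{-n}\varphi(x_0)$. Hence $\varphi(x_0+2)=0$. The same argument for $-Y$ shows that $Y$ is bounded.

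**Step 2: The noise is uniform.** Let $[l,r]$ be the smallest closed interval that carries $Y$. Fix $0<d<r-l<d'$, and consider the two noise levels $\sigma\in\{1/d',1/d\}$. Take $2L>(r-l)/d$, and let $U$ be uniform on $[1-\eta,1]$, with $\eta>0$ so small that $1-\eta>(r-l)/d'$.

At both noise levels, and under both conditions, $g_0$ is positive almost everywhere on $(\sigma l,\sigma r)$ and zero above $\sigma r$. Also, $g_1$ is zero below $\sigma l$. Dominated convergence in (11) gives
$$\lim_{p\to0}\frac{V(\sigma)}{p}=\int_{\sigma r}^\infty u^2g_1\,dy .$$
At $\sigma=1/d'$, all the mass of $g_1$ lies above $\sigma r$, so the limit is at least $(1-\eta)^2$. At $\sigma=1/d$, the limit is at most $\mathbb P(Y>r-d)$. By (10),
$$\frac{(1-\eta)^2}{d'}\le\frac{\mathbb P(Y>r-d)}{d}.$$
Let $\eta\to0$ and then $d'\to r-l$, and repeat the argument for $-Y$. For every $y\in(l,r)$,
$$\mathbb P(Y>y)\ge\frac{r-y}{r-l},\qquad \mathbb P(Y<y)\ge\frac{y-l}{r-l}.$$
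The right sides sum to one, so both are equalities. Hence $Y$ is uniform. □

### A.5 Proof of Proposition 2

For $\sigma\le1$, the rule is the identity, so $\sigma\rho_S=\sigma/(1+\sigma^2)$. This increases to $1/2$ at $\sigma=1$.

Let $\sigma\ge1$, and put $k=\sqrt3$, $\theta=k(\sigma-1)$, and $S=S_\sigma(\tilde G)$. The function $S_\sigma$ is zero on $[-\theta,\theta]$ and has slope one elsewhere. A change of variables gives
$$\Theta(\alpha,\sigma):=\sigma\,\mathbb E[2\alpha FS-\alpha^2S^2]=\frac1{2k}\,\mathbb E\int_{J(F)}(2\alpha Fu-\alpha^2u^2)\,du,$$
where $J(x)=[S_\sigma(x-k\sigma),S_\sigma(x+k\sigma)]$. We have $J(-x)=-J(x)$, so it suffices to examine $x\ge0$, for which
$$J(x)=\begin{cases}[x-k,\ x+k],&x\le k,\\ [(x-k-2\theta)_+,\ x+k],&x>k.\end{cases}$$
As $\sigma$ increases, $J(x)$ can only gain points $u\in[0,x]$. At these points $2\alpha xu-\alpha^2u^2\ge0$ for $\alpha\in[0,2]$. Thus $\Theta(\alpha,\sigma)$ is nondecreasing in $\sigma$ for each $\alpha\in[0,2]$.

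The midpoint $\bar u$ of $J(x)$ is at least $x/2$, so
$$0\le\int_{J(x)}xu\,du=|J(x)|\,x\bar u\le2\,|J(x)|\,\bar u^2\le2\int_{J(x)}u^2\,du .$$
The maximizer $\alpha=\mathbb E[FS]/\mathbb E[S^2]$ of $\Theta$ therefore lies in $[0,2]$. It follows that
$$\ell(\sigma):=\sigma\,\frac{\mathbb E[FS]^2}{\mathbb E[S^2]}=\max_{0\le\alpha\le2}\Theta(\alpha,\sigma)$$
is nondecreasing on $[1,\infty)$, with $\ell(1)=1/2$.

Since $\mathbb E[F]=0$ and $\operatorname{Var}(S)\le\mathbb E[S^2]$, we have $\sigma\rho_S\ge\ell(\sigma)\ge1/2$. Hence $\rho_S\ge\underline\rho$. As $\sigma\underline\rho(\sigma)$ is nondecreasing, part (i) follows from Theorem 1(ii) and (6).

For symmetric features, $\mathbb E[S]=0$, so $\sigma\rho_S=\ell(\sigma)$. Part (iii) follows from (6).

For uniform features, $F$ given $\tilde G=y$ is uniform on $[-k,k]\cap[y-k\sigma,y+k\sigma]$, with mean $S_\sigma(y)/2$. Hence $\rho=\rho_S$. Moreover, $J(F)$ does not depend on $\sigma$, because $|F|\le k$. Thus $\sigma\rho=\ell(1)=1/2$, which proves part (ii). □

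### A.6 Proof of Proposition 3

Let $f$ be the density of $Y$, with total variation $\mathrm{TV}(f)$. For $d\ge0$, define
$$\Delta(d)=\int\frac{(f(y-d)-f(y))^2}{f(y-d)+f(y)}\,dy\le\int|f(y-d)-f(y)|\,dy\le d\,\mathrm{TV}(f),$$
with $0/0=0$. Write $f_x(y)=f(y-x/\sigma)$, and let $F'$ be an independent copy of $F$. Then
$$\rho(\sigma)=\int\frac{\mathbb E[Ff_F(y)]^2}{\mathbb E[f_F(y)]}\,dy,\qquad \mathbb E[Ff_F]=\tfrac12\,\mathbb E[(F-F')(f_F-f_{F'})]. \tag{14}$$
The Cauchy–Schwarz inequality with weight $f_F+f_{F'}$ gives
$$\sigma\rho(\sigma)\le\frac\sigma2\,\mathbb E\Big[(F-F')^2\,\Delta\big(|F-F'|/\sigma\big)\Big]\le\frac12\,\mathrm{TV}(f)\,\mathbb E|F-F'|^3. \tag{15}$$
Thus $\sigma\rho(\sigma)$ is bounded.

Suppose $f$ is continuous. It vanishes at infinity, so it has a uniform modulus of continuity $\omega_f$. For $\eta>0$, split the integral defining $\Delta$ according to whether both values of $f$ are at most $\eta$. This gives
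$$\Delta(d)/d\le\mathrm{TV}(\min(f,\eta))+\mathrm{TV}(f)\,\omega_f(d)/\eta .$$
By Banach's indicatrix formula, $\mathrm{TV}(\min(f,\eta))=\int_0^\eta\#\{y:f(y)=u\}\,du$, which tends to zero with $\eta$. Hence $\Delta(d)/d\to0$ as $d\to0$. Dominated convergence in (15) yields $\sigma\rho(\sigma)\to0$ as $\sigma\to\infty$.

Suppose instead that $f$ has a jump of size $j\ne0$ at $y_0$. Substitute $y=y_0+u/\sigma$ in (14), and bound the denominator by $\sup f$. Fatou's lemma gives
$$\liminf_{\sigma\to\infty}\sigma\rho(\sigma)\ge\frac{j^2}{\sup f}\int\mathbb E[F\mathbf 1_{F>u}]^2\,du>0 .$$

By (7), $\mathrm R_*^2(q)$ lies between two positive multiples of $q\rho^2$, with constants that depend only on $b$ and $c$. For $a>1$, the choice $q=a^{-1/\gamma}$ gives $\sigma=1$ and $q\rho^2\ge a^{-1/\gamma}/4$. Therefore, for a constant $C$,
$$\Lambda(a)\le C\,a^{1/\gamma-1}\big(\sqrt a\,\rho(\sqrt a)\big)^2,$$
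which proves part (i). If $\gamma=1$, then $q\rho^2=(\sigma\rho)^2/a$, so
$$\Lambda(a)\ge C^{-1}\big(\sqrt a\,\rho(\sqrt a)\big)^2\Big/\sup_\sigma\big(\sigma\rho(\sigma)\big)^2,$$
which proves part (ii). □

## B Motivating examples

The approximation by $q\rho^2$ in the introduction is the limit in (7). With Gaussian features and noise, the denoiser is linear, so $\rho=1/(1+\sigma^2)$.

With $F=\pm1$ and uniform noise, a measurement reveals $F$ with probability $\min\{1,1/(\sqrt3\,\sigma)\}$. Otherwise its conditional mean is zero. Hence $\rho$ equals this probability.

With uniform features and noise, Section A.5 gives $\rho=1/(2\sigma)$ for $\sigma\ge1$. The error in estimating $F$ is $-\sigma$ times the error in estimating $Y$, so $1-\rho(\sigma)=\sigma^2(1-\rho(1/\sigma))$. Thus $\rho=1-\sigma^2+\sigma^3/2$ for $\sigma\le1$.

To derive (3), note that for both rules $\mathcal E\to0$ uniformly in $q$ as $a\to\infty$, by (7). With $x=aq$, equation (2) gives, for ridge regression,
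$$a\sup_q\mathcal E\to\sup_{x>0}\frac{b^2x}{(1+x)\big(b+cv(1+x)\big)}=\frac{b^2}{\big(\sqrt{cv}+\sqrt{cv+b}\big)^2}.$$
For the guarantee at $q=1$, we have $\underline\rho=1/(2\sqrt a)$, so $a\,\mathcal E\to b^2/(4cv)$. The ratio of the two limits is (3).
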